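# SHAPE-FREE BOUNDARY ESTIMATION OVER AN UNKNOWN VC CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A region of raised mean is observed at the $N=n^2$ nodes of a square lattice, in independent sub-Gaussian noise. It belongs to a Vapnik–Chervonenkis (VC) class that the statistician is not told. We show that the region can still be recovered if the class is closed under lattice translations, taken with wrap-around. Suppose the class picks out at most $Km^d$ subsets of any $m$ nodes, where $d\ge2$, and its members have area bounded away from 0 and 1. We give an algorithm that takes $O(N\log N)$ operations and misclassifies an expected fraction $O((\log N/N)^{1/d})$ of the nodes. It needs only bounds on the area and on the ratio of noise to jump. It uses neither the class nor $d$, and no smoothness of the boundary is assumed. For integer $d$, large enough $K$, Gaussian noise and $n$ a power of two, we prove a matching minimax lower bound, including the logarithm. The proof rests on a sharp-order bound for the shatter function of the translates of a sparse random set. In the same setting, with known noise level, the smallest jump whose existence can be detected has order $\sqrt{\log N/N}$ times that level.

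## 1. INTRODUCTION

Methods for locating a region of hot spots usually search through a prescribed family of shapes. The dissertation of Mu [13] aims to avoid this. It assumes that the region lies in some VC class $\Theta$, and it proposes an algorithm that never refers to $\Theta$ and examines only $n^2$ candidates. That algorithm turns out to be inconsistent at a fixed noise level (§3.2), but the aim raises a question that we have not seen asked: *how well can a region be estimated when we know that it lies in a VC class, but not in which one?*

Some further assumption is needed, because every single set forms a VC class. The families that motivate [13], namely circles, ellipses and polygons, share one more property: moving a member gives another member. We show that this property is enough, and we find the resulting minimax rate.

We identify the nodes $(i/n,j/n)$ of the unit square with the group $G=\mathbb Z_n^2$, and a region with the set of nodes it contains. Put $N=n^2$ and $\sharp_n(\theta)=|\theta|/N$. The observations are
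$$Y_s=\mu_2+\delta\,\mathbb 1_{\theta}(s)+\epsilon_s,\qquad s\in G,$$
where $\theta$, $\mu_2$ and the jump $\delta=\mu_1-\mu_2>0$ are unknown. The $\epsilon_s$ are independent, have mean zero, and satisfy $Ee^{u\epsilon_s}\le e^{\sigma^2u^2/2}$ for all real $u$. They need not be identically distributed. We write $\kappa=\sigma/\delta$. The error of an estimate $\hat\theta$ is $\sharp_n(\hat\theta\triangle\theta)$, the fraction of misclassified nodes.

Our algorithm finds shifts that nearly preserve $\theta$, averages the data along them, and applies the rule of [13] to the averages. Under the conditions of §3.1, its risk is $O((\log N/N)^{1/d})$ (Theorem 3.5.1). Theorem 3.6.1 shows that this cannot be improved for integer $d$, large $K$ and dyadic $n$. Theorem 3.7.1 treats the existence of the boundary.

## 2. LITERATURE REVIEW

### 2.1. Methods for a specified class

Carlstein and Krishnamoorthy [5] maximize a contrast over a given list of candidate boundaries, and Müller and Song [14] maximize one over unions of cubes. Korostelev and Tsybakov [10] develop the minimax theory for boundaries that are smooth or convex. In each case the class of regions, or its geometric regularity, is available when the estimator is designed.

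### 2.2. Methods for unknown self-similarity

Averaging over parts of an image that resemble each other is the idea of nonlocal means [3], whose rates for piecewise smooth images are studied in [2]. Lev, Peled and Peres [11] show that almost periodic sequences can be recovered from noise on the infinite line.

The closest quantitative work follows the program of Juditsky and Nemirovski on signals in an unknown shift-invariant *linear subspace*; see [8]. Ostrovskii [15] obtains nearly optimal estimation and detection in that problem. We replace linear dimension by VC complexity. Our regions need not lie in an invariant subspace of small dimension, and approximating them by such subspaces leads only to the weaker exponent $1/(d+1)$ (§3.3).

### 2.3. Translates of bounded VC dimension

Alon, Fox and Zhao [1] deduced from Haussler's packing theorem [9] that a set whose translates have small VC dimension has many approximate periods. Lemma 3.3.1 is their argument. Sisask [19] proves related almost-periodicity theorems. These works concern the structure of a set observed without noise.

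Rodgers and Sahay [17] study the VC dimension of the translates of a random set, and Bukh and Goaoc [4] study polynomial shatter functions of general set systems. Our lower bound needs the whole shatter function of the translates of a sparse random set, with no logarithmic loss. We prove this in Lemma 3.6.1.

## 3. BOUNDARY ESTIMATE

### 3.1. Boundary candidates

Fix $d\ge2$, $K\ge2$ and $\alpha\in(0,1/4]$. We impose three regularity conditions on a class $\Theta$ of subsets of $G$.

**RC1:** If $\theta\in\Theta$ and $h\in G$, then $\theta+h\in\Theta$.

**RC2:** For every set $X$ of $m\ge1$ nodes, $|\{\theta\cap X:\theta\in\Theta\}|\le Km^d$.

**RC3:** $\alpha\le\sharp_n(\theta)\le1-\alpha$ for every $\theta\in\Theta$.

By Sauer's lemma, a class of VC dimension at most $d$ satisfies RC2 with $K=2$. Geometric examples are given in §4.

Let $\Theta_n(d,K,\alpha)$ be the union of all classes satisfying RC1–RC3. It consists of the regions whose own translates satisfy RC2 and RC3. An estimator that is not told $\Theta$ is judged by its largest risk over this union.

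Without RC1 the union would contain every set satisfying RC3. Take Gaussian noise and assign the nodes to $\theta$ by fair coin tosses. Every estimator then has average risk at least $\Phi(-1/(2\kappa))$, and RC3 holds with probability tending to one. So RC2 and RC3 alone allow no uniformly consistent estimator.

### 3.2. Criterion function

Let $\bar x_n(\psi)$ be the mean of the data over a set $\psi$, and let $\bar Y$ be the overall mean. The criterion of [13] is
$$g_n(\psi)=\sharp_n(\psi)\,\sharp_n(\psi^c)\,|\bar x_n(\psi)-\bar x_n(\psi^c)|=\Big|\frac1N\sum_{s\in\psi}(Y_s-\bar Y)\Big|.$$
The algorithm of [13] maximizes it over all sets of nodes. By the second expression, the result is $\{s:Y_s>\bar Y\}$, up to ties and complementation.

For $N(0,\sigma^2)$ noise, $Y_s-\bar Y$ is normal, with mean at most $\delta$ in absolute value and standard deviation at least $\sigma/2$. Each node is therefore misclassified with probability at least $\Phi(-2/\kappa)$, however large $n$ is. We shall keep this rule but reduce the noise before applying it.

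### 3.3. VC class and approximate periods

For $h\in G$ let
$$D(h)=\sharp_n\big(\theta\triangle(\theta+h)\big).$$
We use Haussler's packing theorem in the following form [12, Lemma 5.14]. If a class satisfies RC2 and $1\le t\le N$ is an integer, then any subfamily whose members differ pairwise in more than $t$ nodes has at most $C_0(N/t)^d$ members. Here $C_0=C_0(d,K)\ge1$.

**Lemma 3.3.1.** *Let $\theta\in\Theta_n(d,K,\alpha)$ and $1\le k\le N$. At least $k$ shifts $h$ satisfy $D(h)\le C_1(k/N)^{1/d}$, where $C_1=2C_0^{1/d}$.*

*Proof.* Put $t=\lceil N(C_0k/N)^{1/d}\rceil$, so that $t/N\le C_1(k/N)^{1/d}$. If $t\ge N$ there is nothing to prove. Otherwise take a maximal family of translates of $\theta$ that differ pairwise in more than $t$ nodes. It has at most $N/k$ members, and every translate is within $t$ nodes of one of them. Hence some member $\theta+g$ is within $t$ nodes of $\theta+h$ for at least $k$ values of $h$. For these values, $D(h-g)\le t/N$. □

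The lemma also shows what linear approximation would give. For $0<u<1$, let $H=\{h:D(h)\le u\}$, so that $N/|H|=O(u^{-d})$. Averaging $\mathbb 1_\theta$ along $H$ changes it by at most $u$ in mean square. By Parseval's identity, this average has a Fourier multiplier of modulus at least $1/2$ at no more than $4N/|H|$ frequencies. Thus $\mathbb 1_\theta$ is within $4u$, in mean square, of a combination of $O(u^{-d})$ characters. A risk bound of the form "approximation error plus dimension over $N$" then gives $u+u^{-d}/N$, which is at best of order $N^{-1/(d+1)}$. We do better by using the fact that the signal takes only two values.

### 3.4. Estimation algorithm

The algorithm has one parameter, an integer $1\le k<N$.

1. Compute $c_n(h)=N^{-1}\sum_sY_sY_{s+h}$. Let $\hat H$ consist of the $k$ nonzero shifts with the largest values of $c_n(h)$, with ties broken in a fixed order.
2. Compute $Z_s=k^{-1}\sum_{h\in\hat H}Y_{s+h}$.
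3. Output $\hat\theta_n=\{s:Z_s>\bar Y\}$.

The $Z_s$ have overall mean $\bar Y$, so Step 3 is the rule of §3.2 applied to $Z$. Two cyclic convolutions and one sort suffice. With the fast Fourier transform, the cost is $O(N\log N)$ arithmetic operations.

The selected shifts need not be short, so the average in Step 2 may involve nodes from all over the square. Let $D_{(k)}$ be the $k$th smallest value of $D(h)$ among the nonzero shifts.

**Lemma 3.4.1.** *There is an absolute constant $C$ such that, with probability at least $1-4/N$,*
$$\max_{h\in\hat H}D(h)\le D_{(k)}+C\kappa(1+\kappa)\sqrt{\log N/N}.$$

*Proof.* Write $f=\mathbb 1_\theta$. Expanding the identity $c_n(h)=N^{-1}\sum Y_s^2-(2N)^{-1}\sum(Y_s-Y_{s+h})^2$ gives
$$c_n(h)=V-\tfrac12\delta^2D(h)+e(h),$$
where $V=N^{-1}\sum(Y_s^2-\epsilon_s^2)$ does not depend on $h$, and
$$e(h)=\frac1N\sum_s\epsilon_s\epsilon_{s+h}-\frac\delta N\sum_s(2f_s-f_{s+h}-f_{s-h})\,\epsilon_s .$$

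The coefficients in the second sum are at most 2 in absolute value. That sum therefore exceeds $4\sigma\sqrt{N\log N}$ in absolute value with probability at most $2N^{-2}$.

For $h\ne0$, the first sum is a centered quadratic form in a permutation matrix, which has operator norm 1 and Frobenius norm $\sqrt N$. The Hanson–Wright inequality [18] gives, with an absolute constant $c>0$,
$$P\Big(\Big|\sum_s\epsilon_s\epsilon_{s+h}\Big|>u\Big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\sigma^4N},\frac u{\sigma^2}\Big\}\Big).$$
This is at most $2N^{-2}$ when $u$ is a large enough absolute multiple of $\sigma^2\sqrt{N\log N}$. A union bound shows that, with probability at least $1-4/N$,
$$e^*:=\max_{h\neq0}|e(h)|\le C'\sigma(\sigma+\delta)\sqrt{\log N/N}.$$

Let $H^*$ be a set of $k$ nonzero shifts on which $D\le D_{(k)}$. If $h\in\hat H\setminus H^*$, there is an $h'\in H^*\setminus\hat H$, and $c_n(h)\ge c_n(h')$. Hence $D(h)\le D(h')+4e^*/\delta^2$, and the claim follows. □

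The set $\hat H$ depends on the noise that is being averaged. The next lemma handles this by treating all sets of shifts at once.

**Lemma 3.4.2.** *Let $k\ge96\kappa^2\alpha^{-2}\log N$. Call a node $s$ bad for a $k$-element set $H\subset G$ if $|k^{-1}\sum_{h\in H}\epsilon_{s+h}|>\alpha\delta/4$. With probability at least $1-1/N$, every such $H$ has fewer than $k^2(k+1)$ bad nodes.*

*Proof.* For fixed $H$ and $s$, the probability that $s$ is bad is at most $2\exp(-k\alpha^2/(32\kappa^2))\le N^{-2}$. The set $s+H$ meets $s'+H$ for at most $k^2$ nodes $s'$, including $s$ itself. From $k^2(k+1)$ bad nodes we can therefore choose $k+1$ whose sets $s+H$ are pairwise disjoint. For nodes with disjoint sets, the events of being bad are independent. Summing over $H$ and the chosen nodes bounds the probability of failure by $N^k\cdot N^{k+1}\cdot N^{-2(k+1)}=N^{-1}$. □

### 3.5. Rate of the estimator

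**Lemma 3.5.1.** *Let $\theta$ be any set satisfying RC3, and let $96\kappa^2\alpha^{-2}\log N\le k<N$. Then, with $C$ absolute,*
$$E\,\sharp_n(\hat\theta_n\triangle\theta)\le\frac4\alpha\Big\{D_{(k)}+C\kappa(1+\kappa)\sqrt{\frac{\log N}N}\Big\}+\frac{8k^3}N .$$

*Proof.* Put $a=\sharp_n(\theta)$ and $F_s=k^{-1}\sum_{h\in\hat H}f_{s+h}$, and let $\bar\epsilon$ be the mean of all the errors. Then
$$Z_s-\bar Y=\delta(F_s-a)+\frac1k\sum_{h\in\hat H}\epsilon_{s+h}-\bar\epsilon .$$
Since $N\ge k$, we have $|\bar\epsilon|\le\alpha\delta/4$ with probability at least $1-N^{-2}$. Work on the intersection of this event with those of Lemmas 3.4.1 and 3.4.2. It has probability at least $1-6/N$.

Suppose that $s$ is not bad for $\hat H$ and that $|F_s-f_s|\le\alpha/4$. By RC3, $Z_s-\bar Y\ge\alpha\delta/4$ if $s\in\theta$, and $Z_s-\bar Y\le-\alpha\delta/4$ if $s\notin\theta$. So $s$ is classified correctly.

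There are at most $2k^3$ bad nodes. Moreover,
$$\frac1N\sum_s|F_s-f_s|\le\frac1k\sum_{h\in\hat H}D(h).$$
By Markov's inequality, the fraction of nodes with $|F_s-f_s|>\alpha/4$ is at most $(4/\alpha)\max_{h\in\hat H}D(h)$. Now apply Lemma 3.4.1, and bound the error by 1 on the exceptional event. □

**Theorem 3.5.1.** *Fix a real $d\ge2$, together with $K$, $\alpha$ and $\kappa_0>0$. Take $k=\lceil96\kappa_0^2\alpha^{-2}\log N\rceil$. There is a constant $C=C(d,K,\alpha,\kappa_0)$ such that, for all large $n$ and all $\kappa\le\kappa_0$,*
$$\sup_{\theta\in\Theta_n(d,K,\alpha)}E\,\sharp_n(\hat\theta_n\triangle\theta)\le C\Big(\frac{\log N}N\Big)^{1/d}.$$
*With $k=\lceil\log^2N\rceil$, which requires no prior information, the bound holds with $\log^2N$ in place of $\log N$.*

*Proof.* Lemma 3.3.1 gives $D_{(k)}\le C_1((k+1)/N)^{1/d}$. Substitute this into Lemma 3.5.1. Since $d\ge2$, the other two terms there are $O((\log N/N)^{1/d})$. □

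### 3.6. Optimality of the estimator

For a lower bound we need a large supply of regions that satisfy RC2. Random sets of the critical density provide it. The next lemma must have no logarithmic loss, because such a loss would cancel the logarithm we want to prove.

**Lemma 3.6.1.** *Let $d\ge2$ be an integer, and put*
$$K_d=2+e^d\{15d(d+1)+16\}.$$
*Let $M=r^2$, and let $B$ contain each point of $\mathbb Z_r^2$ independently with probability $p=M^{-1/d}$. For all large $r$, with probability at least $1-1/M$, the translates of $B$ pick out at most $K_dm^d$ subsets of every $m$-point set, simultaneously for all $m\ge1$.*

*Proof.* Put $\eta=1/(5d(d+1))$. For $X\subset\mathbb Z_r^2$ with $|X|=m$, let
$$R_j(X)=\big|\{y:|(X+y)\cap B|\ge j\}\big|.$$
The set $X$ has at most $2m^d$ subsets of size at most $d$. So the translates of $B$ pick out at most $2m^d+R_{d+1}(X)$ subsets of $X$. It suffices to show that $R_{d+1}(X)\le e^d(3/\eta+16)m^d$.

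*Step 1: sets with $m\le M^\eta$.* Join two distinct points of $\mathbb Z_r^2$ when their difference lies in $X-X$. This graph has degree at most $m^2$. Call a component of the subgraph induced on $B$ *large* if it has at least $d+1$ points. Let $L(X)$ be the total number of points in large components.

A connected set of $v$ points can be traversed by a walk of $2(v-1)$ steps. Hence there are at most $Mm^{4(v-1)}\le M^{1+4\eta v}$ such sets.

Put $z=M^\eta$. Consider all families, including the empty one, of pairwise disjoint connected sets $W_i\subset B$ with $|W_i|\ge d+1$. The large components form one such family, so $z^{L(X)}$ is at most the sum of $\prod_i z^{|W_i|}$ over all of them. Disjoint sets lie in $B$ independently, and $5\eta-1/d=-1/(d+1)$. Therefore, for large $M$,
$$Ez^{L(X)}\le\exp\Big(\sum_{\substack{W\text{ connected}\\|W|\ge d+1}}(zp)^{|W|}\Big)\le\exp\Big(M\sum_{v\ge d+1}M^{-v/(d+1)}\Big)\le e^2 .$$
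It follows that $P(L(X)\ge3m/\eta)\le e^2M^{-3m}$. There are at most $M^m$ sets of size $m$. Thus, outside an event of probability $2e^2M^{-2}$, we have $L(X)\le3m/\eta$ for every $X$ with $1\le m\le M^\eta$. We assume this from now on.

Each point lies in $X+y$ for exactly $m$ values of $y$. Consequently,
$$\big|\{y:X+y\text{ meets a large component}\}\big|\le3m^2/\eta. \tag{1}$$
The set $(X+y)\cap B$ is a clique, so it lies in a single component. Hence $R_{d+1}(X)\le3m^2/\eta\le3m^d/\eta$, which settles this case.

*Step 2: sets of size $m_0=\lceil\log M\rceil$.* Take $M$ so large that $m_0\ge d$ and $8m_0^5\le M^\eta$. For a set $X_0$ of size $m_0$, let $\mathcal W$ be the family of $d$-point sets contained in some translate of $X_0$. Then $|\mathcal W|\le Mm_0^d$.

We count disjoint members of $\mathcal W$ as in Erdős and Tetali [6]. The probability that $B$ contains $t$ pairwise disjoint members is at most
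$$\frac{(Mm_0^dp^d)^t}{t!}\le\Big(\frac{e\,m_0^d}t\Big)^t.$$
For $t=8m_0^d$ this is at most $e^{-8m_0^2}\le M^{-8m_0}$. So, outside an event of probability $M^{-7m_0}$, for every $X_0$ the set $B$ contains fewer than $8m_0^d$ disjoint members of $\mathcal W$. We assume this as well. For large $M$, the two excluded events have total probability at most $1/M$.

Use the graph of Step 1 for $X_0$. Suppose that $y$ is counted by $R_d(X_0)$ and that $X_0+y$ meets no large component. Then $(X_0+y)\cap B$ is an entire component, has exactly $d$ points, and belongs to $\mathcal W$. Components are disjoint, so fewer than $8m_0^d$ of them arise in this way.

Each such component lies in $X_0+y$ for at most $m_0$ values of $y$. Call $X_0$ a *Sidon set* if distinct ordered pairs of distinct points of $X_0$ have distinct differences. In that case any two points of the component determine $y$, so there is only one value. Together with (1), this gives
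$$R_d(X_0)\le\frac{3m_0^2}\eta+8m_0^d\big(1+m_0\,\mathbb 1\{X_0\text{ is not Sidon}\}\big). \tag{2}$$

*Step 3: sets with $m>M^\eta$.* Now $B$ is fixed. Draw $X_0=\{x_1,\dots,x_{m_0}\}$ from $X$ uniformly without replacement. If $X_0$ is not Sidon, then one of at most $m_0^4$ equations
$$x_i-x_j=x_{i'}-x_{j'},\qquad i\ne j,\quad i'\ne j',\quad(i,j)\ne(i',j'),$$
holds. In each equation some variable has net coefficient $\pm1$ or $\pm2$. Given the other sampled points, that variable is uniform on at least $m/2$ points, and at most four elements of $\mathbb Z_r^2$ solve the equation. Hence
$$P(X_0\text{ is not Sidon})\le8m_0^4/m\le1/m_0 .$$
By (2), $ER_d(X_0)\le(3/\eta+16)m_0^d$.

For each $y$ counted by $R_d(X)$, fix $d$ points $x\in X$ with $x+y\in B$. All of them belong to $X_0$ with probability $\binom{m_0}d/\binom md\ge(m_0/(em))^d$. Therefore $ER_d(X_0)\ge(m_0/(em))^dR_d(X)$. Comparing the two bounds gives
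$$R_{d+1}(X)\le R_d(X)\le e^d(3/\eta+16)m^d. \qquad\square$$

**Theorem 3.6.1.** *Let $d\ge2$ be an integer and let $K\ge2K_d$. Let the noise be i.i.d. $N(0,\sigma^2)$, with $\mu_1$, $\mu_2$ and $\sigma$ fixed and known. For all large $n$ that are powers of two,*
$$\inf_{\tilde\theta}\ \sup_{\theta\in\Theta_n(d,K,\alpha)}E\,\sharp_n(\tilde\theta\triangle\theta)\ge\frac1{12}\Big(\frac{\kappa^2\log n}{n^2}\Big)^{1/d},$$
*where the infimum is over all estimators. Hence, along these $n$, the minimax risk has exact order $(\log N/N)^{1/d}$, and $\hat\theta_n$ attains it.*

*Proof.* Let $\ell$ be the largest power of two with $\ell^2\le\kappa^2(\log n)/d$. Put $r=n/\ell$, $M=r^2$ and $p=M^{-1/d}$. For large $n$, the integer $r$ is even, $r\ge\sqrt n$, and $\ell^2>\kappa^2(\log n)/(4d)$.

Let $q:\mathbb Z_n^2\to\mathbb Z_r^2$ be reduction modulo $r$. Each of its fibers has $\ell^2$ nodes. Let $S=\{u\in\mathbb Z_r^2:u_1\text{ is even}\}$. Draw $B$ as in Lemma 3.6.1, and set
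$$\theta_B=q^{-1}(B\triangle S).$$

First we check that $\theta_B$ is admissible with high probability. Its translates are the sets $q^{-1}((B+y)\triangle(S+y))$, and $S$ has only two translates. On the event of Lemma 3.6.1 they therefore satisfy RC2 with constant $2K_d$. Also $|\sharp_n(\theta_B)-1/2|\le|B|/M$, and Chebyshev's inequality gives $P(|B|>M/4)\le1/M$ for large $M$. So
$$P\big(\theta_B\notin\Theta_n(d,K,\alpha)\big)\le2/M. \tag{3}$$

Next we bound the Bayes risk. The indicators $b_u=\mathbb 1_B(u)$ are independent, and only the observations in $q^{-1}(u)$ depend on $b_u$. Their sum is sufficient for $b_u$. After an affine change it has law $N(\gamma b_u,1)$, where $\gamma=\ell/\kappa$. For large $n$,
$$\frac{\gamma^2}2\le\frac{\log n}{2d}\le\frac2d\log r-\log2\le\log\frac{1-p}p .$$
With $\phi$ the standard normal density, it follows that $p\,\phi(x-\gamma)\le(1-p)\phi(x)$ for all $x\le\gamma$.

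Classifying a node of $q^{-1}(u)$ is the same as deciding the value of $b_u$. Every rule errs in this decision with probability at least
$$\int\min\{(1-p)\phi(x),\,p\,\phi(x-\gamma)\}\,dx\ge\int_{-\infty}^\gamma p\,\phi(x-\gamma)\,dx=\frac p2 .$$
So the Bayes risk is at least $p/2$. The error never exceeds 1, so by (3) the largest risk over $\Theta_n(d,K,\alpha)$ is at least $p/2-2/M\ge p/4$ for large $n$. Finally,
$$p=\Big(\frac{\ell^2}{n^2}\Big)^{1/d}\ge\Big(\frac{\kappa^2\log n}{4d\,n^2}\Big)^{1/d},$$
and $(4d)^{1/d}\le3$ for $d\ge2$. The last assertion follows from Theorem 3.5.1. □

This rate is the cost of not knowing the class. Suppose instead that $\Theta$ and the two means are known. Least squares prefers a given candidate at distance $t$ nodes to the truth with probability at most $e^{-t/(8\kappa^2)}$. Since $|\Theta|\le KN^d$, a union bound shows that its risk is $O(\log N/N)$. Thus, under the hypotheses of Theorem 3.6.1, withholding the class changes a risk of $O(\log N/N)$ into one of order $(\log N/N)^{1/d}$.

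### 3.7. Existence of boundary

We now test
$$H_0:\delta=0\qquad\text{against}\qquad H_a:\delta>0,\ \theta\in\Theta_n(d,K,\alpha),$$
with $\sigma$ known. Write $\hat Y(\xi)=N^{-1}\sum_sY_se^{-2\pi i\,\xi\cdot s/n}$ for $\xi\in G$. We use the largest periodogram ordinate, a statistic that goes back to Fisher [7]. We reject $H_0$ when
$$\max_{\xi\ne0}|\hat Y(\xi)|>\tau:=4\sigma\sqrt{\log N/N}.$$

**Theorem 3.7.1.** *(a) For large $n$, this test has level at most $4N^{-3}$. There is a constant $C=C(d,K,\alpha)$ such that its power is at least $1-4N^{-3}$ whenever $\theta\in\Theta_n(d,K,\alpha)$ and $\delta\ge C\sigma\sqrt{\log N/N}$.*

*(b) Suppose that the noise is i.i.d. $N(0,\sigma^2)$, that $n$ is a power of two, and that $0<\delta\le\sigma\sqrt{\log N/N}$. For every test, the level plus the largest type II error over $\Theta_n(d,K,\alpha)$ is at least $1-n^{-1/4}$.*

*Proof.* (a) The real and imaginary parts of $\hat\epsilon(\xi)$ are sub-Gaussian with variance proxy $\sigma^2/N$. Hence $\max_\xi|\hat\epsilon(\xi)|\le\tau$ with probability at least $1-4N^{-3}$. This gives the level.

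Under $H_a$, put $f=\mathbb 1_\theta$, $a=\sharp_n(\theta)$ and $v=a(1-a)\ge\alpha/2$. Then
$$v-\tfrac12D(h)=\frac1N\sum_s(f_s-a)(f_{s+h}-a)=\sum_{\xi\ne0}|\hat f(\xi)|^2e^{2\pi i\,\xi\cdot h/n}.$$
By Lemma 3.3.1 there is a $\beta=\beta(d,K,\alpha)>0$ such that, for large $n$, at least $\beta N$ shifts have $D(h)\le v$. For these shifts the left side is at least $v/2$. Parseval's identity gives
$$\frac{\beta v^2}4\le\sum_{\xi\ne0}|\hat f(\xi)|^4\le v\max_{\xi\ne0}|\hat f(\xi)|^2 .$$
So $|\hat f(\xi)|\ge\sqrt{\alpha\beta/8}$ for some $\xi\ne0$. If $\delta\sqrt{\alpha\beta/8}>2\tau$, the test rejects on the event above.

(b) For $b\in\mathbb Z_n$ let
$$\theta_b=\{s:s_1+bs_2\in\{0,\dots,n/2-1\}\bmod n\}.$$
This set has area $1/2$. Its translates are preimages of a rotating half-circle, so they pick out at most $2m$ subsets of any $m$ nodes. Thus $\theta_b\in\Theta_n(d,K,\alpha)$.

The vectors $w_b=2\cdot\mathbb 1_{\theta_b}-1$ are orthogonal. Indeed, for $b\ne b'$ choose $t$ with $(b-b')t\equiv n/2\pmod n$. Translation by $(-b't,t)$ preserves $w_{b'}$ and changes the sign of $w_b$.

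Compare the law of $Y=\epsilon$ with the law of $Y=\delta w_b/2+\epsilon$, where $b$ is uniform. By orthogonality, their $\chi^2$ divergence is
$$n^{-1}\{\exp(N\delta^2/(4\sigma^2))-1\}\le n^{-1/2}.$$
Their total variation distance is therefore at most $n^{-1/4}$, which proves (b). □

## 4. EXAMPLES

### 4.1. Geometric regions

Let $\theta\subset(0,1]^2$ and $u\in[0,1)^2$. A node $s$ belongs to the wrapped translate of $\theta$ by $u$ exactly when $s+e\in\theta+u$ for some $e\in\{0,1\}^2$. So the wrapped translates pick out no more subsets of $m$ nodes than the planar translates pick out of $4m$ points. In particular, RC2 holds with $K=4^d+1$ if the planar translates of $\theta$ have VC dimension at most $d$.

Suppose now that $\theta$ is a Boolean combination of a bounded number of polynomial inequalities of bounded degree. Membership of $m$ nodes is then determined by the signs of $O(m)$ polynomials in the two coordinates of $u$. In $j$ variables, $O(m)$ polynomials of bounded degree have $O(m^j)$ sign patterns [16]. Hence RC2 holds with $d=2$.

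This covers ellipses, polygons with a bounded number of sides, and both test regions of [13]. Subject to RC3, the same algorithm has risk $O(\sqrt{\log n}/n)$ for all of them. Their boundaries meet $O(n)$ pixels, so the bound also holds for the area of the symmetric difference.

### 4.2. Textured regions

Let $Q\subset[0,1)^d$ be given by a bounded number of polynomial inequalities of bounded degree. For arbitrary $\xi_1,\dots,\xi_d\in\mathbb Z^2$, put
$$\theta=\{s\in G:(\xi_1\cdot s/n,\dots,\xi_d\cdot s/n)\bmod1\in Q\}.$$
Translating $\theta$ translates $Q$ modulo 1. The count of sign patterns, now in $d$ variables, gives RC2 with a constant that does not depend on the $\xi_i$ or on $n$.

Such a region can have a positive fraction of all nodes on its boundary, so no bound on the perimeter applies. Subject to RC3, Theorem 3.5.1 recovers it without knowledge of $Q$, the $\xi_i$ or $d$.

## 5. CONCLUDING REMARKS

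A VC assumption can be used without knowing the class, provided the class is closed under translation. The assumption then forces the region to nearly repeat itself, and the repetitions can be found from the sample autocorrelation. Averaging along them before maximizing the criterion of [13] gives the rate $(\log N/N)^{1/d}$ in $O(N\log N)$ operations.

Several questions remain. Our lower bound is for integer $d$, large $K$ and $n$ a power of two. It is sharp in terms of the exponent in RC2, and we have not determined the exact rate in terms of the VC dimension itself. We have also assumed independent noise. Spatial correlation would add peaks of its own to $c_n(h)$, and these would have to be separated from the approximate periods of the region.
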